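\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nt}[1]{\lVert#1\rVert_T}
\newcommand{\ns}[1]{\lVert#1\rVert_\Sigma}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Unobserved Grouped Covariances]{Unobserved Grouped Covariances:\\ Sharp Limits of Generalized Grouped Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how far weighted grouped fixed effects (Rivero, 2023) extends from group variances to group covariance matrices. The proposed extension, generalized grouped fixed effects (GGFE), minimizes the trace of the Wasserstein barycenter of the group covariances. With Gaussian errors, exogenous covariates and a fixed number of groups, I show that GGFE is consistent when $T\to\infty$ and $T/N\to0$. The second condition cannot be weakened: if $T/N$ stays away from zero, the slope estimator is inconsistent in an example with i.i.d.\ errors and well separated groups. For $\sqrt N\ll T\ll N$, no covariates and nearby group covariances, I find the exact separation that GGFE needs to classify consistently. For two groups with shares $p_1,p_2$ and white noise of variance close to $\sigma^2$, the critical squared Wasserstein distance per period is about $0.097\,\sigma^2T/(Np_1p_2)$. Below it, GGFE merges the two groups and creates a spurious group of about $0.61\,T$ individuals. Exact thresholds are also given for two groups in longer panels.
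\end{abstract}
\maketitle

\section{Introduction}

Grouped panel models describe unobserved heterogeneity with a few latent types, and they are useful only if the types can be learned from the data. Types that differ in their mean paths often differ in volatility and persistence too, so it is natural to classify with second moments. Consider
\begin{equation}\label{model}
y_{it}=x_{it}'\theta+\alpha_{g_it}+u_{it},\qquad \mathrm{Var}\big((u_{i1},\dots,u_{iT})'\big)=\Sigma_{g_i},
\end{equation}
for $i=1,\dots,N$ and $t=1,\dots,T$, where $g_i\in\{1,\dots,G\}$ is unobserved.

The grouped fixed effects (GFE) estimator of Bonhomme and Manresa (2015) classifies by means alone. Rivero (2023) introduces the weighted (WGFE) estimator, which also uses one variance per group. Its asymptotic theory assumes a strong form of separation and puts no upper bound on $T$. That paper adds that the reasoning generalizes to unrestricted matrices $\Sigma_g$, and defines the generalized (GGFE) estimator for this purpose. It gives an algorithm for GGFE but no asymptotic theory.

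This paper shows how far that generalization goes. I assume Gaussian errors with well conditioned covariances and a fixed, known number of non-negligible groups. I first show that, with exogenous covariates satisfying a rank condition, GGFE is consistent if $T\to\infty$ and $T/N\to0$. Groups may differ in their means, their covariances, or both. I then show that the condition $T/N\to0$ cannot be weakened. For every $G\ge2$ and every fixed amount of mean separation, there are group shares and a covariate for which the slope estimator is inconsistent when $T/N$ stays away from zero. The errors in this example are i.i.d.\ standard normal, and GFE is consistent.

The main result is that a sharp transition occurs well before $T$ is comparable to $N$. Take two groups with shares $p_1,p_2$, no covariates, and $\Sigma_g=\sigma_g^2I_T$ with $\sigma_1\to\sigma$. Let
\[
W^2=\frac1T\sum_{t=1}^T(\alpha_{1t}-\alpha_{2t})^2+(\sigma_1-\sigma_2)^2 .
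\]
If $T/N\to0$ and $TW^2\to\infty$, the boundary for consistent classification is
\begin{equation}\label{headline}
p_1p_2W^2=\beta^*\sigma^2\,\frac TN,\qquad \beta^*\approx0.097 .
\end{equation}
Above it, the misclassification rate vanishes. Below it, one estimated group has about $0.61\,T$ members and the other contains everyone else. Hence adding time periods can destroy a classification that was consistent.

For $\sqrt N\ll T\ll N$, I obtain the boundary for any $G$ and for serially correlated errors, provided the $\Sigma_g$ are within $O(\sqrt{T/N})$ of each other. Requiring each group to have $KT$ members, which for $K>1$ makes all sample covariances invertible, changes only the constants.

I also find exact thresholds for two groups without covariates in longer panels. When $T/N\to\infty$ and the shares are equal, the squared mean separation must exceed $|\sigma_1^2-\sigma_2^2|$. So for GGFE in long panels, a condition resembling Rivero's strong separability is necessary as well as sufficient.

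All results concern the global minimizer of the GGFE criterion. They do not contradict the theorems of Rivero (2023), which concern WGFE. I do not derive a limit distribution or treat equality in the thresholds.

Section \ref{sec:est} defines the estimator and explains the source of the failure. Section \ref{sec:asym} contains the asymptotic theory. Proofs are in the Appendix.

\subsection{Related Literature}

Estimators that classify by means include those of Bonhomme and Manresa (2015), Chetverikov and Manresa (2022) and Mugnier (2022). Scalar group variances are used by Rivero (2023) and, independently, by Aguilar Loyo and Boot (2025). Without covariates, GGFE is the barycentric clustering of Yang and Tabak (2020), who derive its gradient and its variance decomposition. I am not aware of earlier consistency results for this criterion when the dimension grows. The geometry that I use comes from Agueh and Carlier (2011) and Bhatia, Jain and Lim (2019).

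The plug-in Wasserstein distance between Gaussian laws is known to be biased in high dimension. The closest work is Tiomoko and Couillet (2019), who correct the bias for two labeled samples, each larger than the dimension. I follow them in applying the theorem of Silverstein (1995) twice, and I combine this with a fractional moment formula of Haagerup and M\"oller (2013). Related limits for random quantum states appear in Pucha\l a, Pawela and \.Zyczkowski (2016). The question here is what happens when the samples are chosen by optimizing the biased criterion. This requires an expansion that is uniform over all groupings and accurate to $o(T/N)$.

Spurious small components are familiar in Gaussian mixtures, where the likelihood is unbounded (Hathaway, 1985). The GGFE criterion has no such singularity, and its spurious group grows with $T$. Other high dimensional failures of clustering include the bias of $k$-means under unequal variances (Royer, 2017) and the poor fixed points of Lloyd's algorithm (Lederman et al., 2026). The failure studied here occurs at the global optimum, even with equal variances.

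\section{Generalized Grouped Fixed Effects Estimation}\label{sec:est}

Dropping the time subscript stacks a variable over time, and a superscript $0$ marks true values. For a vector or matrix $a$, let $\nt a^2$ be the sum of its squared entries divided by $T$. Let $\tau(A)=\tr(A)/T$.

A grouping $\gamma=(g_1,\dots,g_N)$ has nonempty groups with sizes $N_h$ and shares $P_h=N_h/N$. The true shares are $p_g$. The \emph{cell} $(g,h)$ is $\{i:g_i^0=g,\ g_i=h\}$, and $q_{gh}$ is its share of the sample. The misclassification rate is
\[
\ell(\gamma)=1-\max_{s}\sum_{g}q_{g\,s(g)},
\]
where $s$ ranges over permutations of the labels.

\subsection{Separation of groups}

For positive semidefinite $T\times T$ matrices, define
\[
f(A,S)=\tau\big((A^{1/2}SA^{1/2})^{1/2}\big),\qquad B^2(A,S)=\tau(A)+\tau(S)-2f(A,S).
\]
Thus $B$ is the Bures distance per period. For true groups $g\ne g'$, put
\[
\Delta_{gg'}=\nt{\alpha_g^0-\alpha_{g'}^0},\qquad B_{gg'}=B(\Sigma_g,\Sigma_{g'}),\qquad W_{gg'}^2=\Delta_{gg'}^2+B_{gg'}^2 .
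\]
Then $TW_{gg'}^2$ is the squared Wasserstein distance between $N(\alpha_g^0,\Sigma_g)$ and $N(\alpha_{g'}^0,\Sigma_{g'})$. Subscripts $\min$ and $\max$ denote extremes over pairs.

\subsection{Estimation}

Given weights $P_h$ and matrices $\mathbf A=(A_1,\dots,A_G)$, let
\begin{equation}\label{VPhi}
V(\mathbf A)=\min_{\Omega\succeq0}\sum_hP_hB^2(A_h,\Omega),\qquad
\Phi(\mathbf A)=\sum_hP_h\tau(A_h)-V(\mathbf A).
\end{equation}
A minimizer $\Omega$ is a barycenter. If some $A_h$ is positive definite, the barycenter is the unique positive definite solution of
\begin{equation}\label{fixed}
\Omega=\sum_hP_h(\Omega^{1/2}A_h\Omega^{1/2})^{1/2}
\end{equation}
(Agueh and Carlier, 2011; \'Alvarez-Esteban et al., 2016). This is the definition in Rivero (2023). Every barycenter satisfies $\tau(\Omega)=\Phi(\mathbf A)$ by Lemma \ref{lem:geo}, so the trace is well defined even if all the $A_h$ are singular.

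GGFE minimizes this trace, taking the $A_h$ to be the second moment matrices of the residuals in each group. I leave $\alpha$ unrestricted. Since $\Phi$ is monotone in each $A_h$ (Lemma \ref{lem:geo}), group means are an optimal choice of $\alpha$. Let $\wh\Sigma_h(\theta,\gamma)$ be the sample covariance of $y_i-x_i\theta$ in group $h$, with divisor $N_h$. The estimator $(\wh\theta,\wh\gamma)$ is any minimizer over $\theta\in\Theta$ and $\gamma$ of
\[
\wh Q(\theta,\gamma)=\Phi\big(\wh\Sigma_1(\theta,\gamma),\dots,\wh\Sigma_G(\theta,\gamma)\big).
\]

\subsection{Connection to GFE estimation}

The GFE criterion is $\wh Q^{GFE}=\sum_hP_h\tau(\wh\Sigma_h)$, so
\begin{equation}\label{decomp}
\wh Q=\wh Q^{GFE}-V(\wh\Sigma_1,\dots,\wh\Sigma_G).
\end{equation}
GGFE therefore rewards groupings whose sample covariances are far apart. Sampling error alone pushes these matrices apart, by an amount that depends on the group sizes. As a result the criterion prefers certain sizes, whatever the true grouping is. The thresholds below mark the point at which this preference outweighs the separation.

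\section{Asymptotic Theory}\label{sec:asym}

Limits are taken as $N,T\to\infty$. The group shares, effects and covariances may vary with $(N,T)$.

\begin{assump}\label{as:err}\textnormal{(Groups and errors).} There is a constant $M$ such that:
\begin{itemize}
\item[a.] $G\ge2$ is fixed and known, the $g_i^0$ are nonrandom, and $p_g\ge1/M$ for all $g$.
\item[b.] The $u_i\sim N(0,\Sigma_{g_i^0})$ are independent, and each $\Sigma_g$ has eigenvalues in $[1/M,M]$.
\item[c.] $\nt{\alpha_g^0}^2\le M$ for all $g$.
\end{itemize}
\end{assump}

\begin{assump}\label{as:cov}\textnormal{(Covariates).}
\begin{itemize}
\item[a.] $\Theta$ is a fixed compact set containing $\theta^0$. The covariates are independent of the errors.
\item[b.] With probability approaching one, $\nt{x_i}^2\le M$ for all $i$.
\item[c.] With probability approaching one, for every $\gamma$ and every vector $b$,
\[
\frac1N\sum_i\nt{(x_i-\bar x_{g_i^0g_i})b}^2\ge\norm b^2/M,
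\]
where $\bar x_{gh}$ is the mean of $x_i$ over cell $(g,h)$.
\end{itemize}
\end{assump}

Assumption \ref{as:cov}(c) is the rank condition of Bonhomme and Manresa (2015) and Rivero (2023). Random memberships are covered by conditioning on them.

\subsection{Consistency of GGFE}

\begin{theorem}\label{thm:cons}
Suppose Assumptions \ref{as:err} and \ref{as:cov} hold and $T/N\to0$. With $\varepsilon^2=1/T+T/N$,
\[
\norm{\wh\theta-\theta^0}^2+W_{\min}^2\,\ell(\wh\gamma)=O_p(\varepsilon W_{\max}+\varepsilon^2).
\]
In particular $\wh\theta\to_p\theta^0$. If $W_{\max}=O(W_{\min})$ and $W_{\min}/\varepsilon\to\infty$, then $\ell(\wh\gamma)\to_p0$.
\end{theorem}

No mean separation is needed. As a benchmark, the same proof gives a quantitative form of the known consistency of GFE, with no restriction on $T/N$.

\begin{proposition}\label{prop:gfe}
Suppose Assumptions \ref{as:err} and \ref{as:cov} hold. With $\eta^2=1/T+1/N$,
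\[
\norm{\wh\theta^{GFE}-\theta^0}^2+\Delta_{\min}^2\,\ell(\wh\gamma^{GFE})=O_p(\eta\Delta_{\max}+\eta^2).
\]
\end{proposition}

The restriction in Theorem \ref{thm:cons} cannot be weakened.

\begin{theorem}\label{thm:incons}
Suppose Assumption \ref{as:err} holds, $T/N\ge\rho_0>0$, and $0<\underline\Delta\le\Delta_{gg'}\le\overline\Delta$ for all $g\neq g'$, where the bounds are constants. Let there be one covariate,
\[
x_{it}=\alpha^0_{g_i^0t}+e_{it},
\]
with all $u_{it}$ and $e_{it}$ i.i.d.\ $N(0,1)$, and let $\Theta\supseteq[\theta^0,\theta^0+1]$ be compact. Then Assumption \ref{as:cov} holds. There is $\bar p=\bar p(G,\rho_0,\overline\Delta)>0$ such that, if $p_2+\dots+p_G\le\bar p$, then for some $\delta>0$,
\[
\mathbb P\big(\wh\theta\ge\theta^0+\delta\ \text{ and }\ \ell(\wh\gamma)\ge\delta\big)\to1 .
\]
\end{theorem}

All shares in this example are bounded away from zero, and $\underline\Delta$ can be arbitrarily large. The errors are homoskedastic, so the groups are strongly separated in Rivero's sense. GFE is consistent by Proposition \ref{prop:gfe}.

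\subsection{Consistency of group assignments}

I now find the exact separation that GGFE needs. From here on there are no covariates.

\subsubsection{Simple Case}

Let $G=2$ and $\Sigma_g=\sigma_g^2I_T$, and write $W=W_{12}$. Define
\begin{equation}\label{phi0}
\varphi_0(\kappa)=\frac4\pi\int_0^1\Big[\kappa-\sqrt{\kappa(\kappa-s)_+}\Big]\sqrt{\frac{1-s}{s}}\,ds .
\end{equation}
When the variances are close to $\sigma^2$, a group with $\kappa T$ members adds about $\sigma^2\varphi_0(\kappa)T/N$ to the reward in \eqref{decomp}, up to a term common to all groupings. For large groups the relevant value is $\varphi_0(\infty)=1/4$. However, $\varphi_0$ overshoots this limit. By Lemma \ref{lem:phi} it has a unique maximizer $\kappa^*\in(0,1)$, and $\beta^*=\varphi_0(\kappa^*)-1/4$ is positive. Numerically, $\kappa^*\approx0.61$ and $\beta^*\approx0.097$.

Merging the two true groups costs $p_1p_2W^2$. It also frees a label, which earns an extra $\beta^*\sigma^2T/N$ if it is given to $\kappa^*T$ individuals. Comparing the two gives \eqref{headline}. The next result shows that no other grouping changes this comparison.

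\begin{theorem}\label{thm:simple}
Suppose Assumption \ref{as:err} holds with $G=2$, $\Sigma_g=\sigma_g^2I_T$ and $\sigma_1\to\sigma$, and there are no covariates. Let $T/N\to0$ and $TW^2\to\infty$.
\begin{itemize}
\item[(i)] If $\liminf p_1p_2W^2N/T>\beta^*\sigma^2$, then $\ell(\wh\gamma)\to_p0$.
\item[(ii)] If $\limsup p_1p_2W^2N/T<\beta^*\sigma^2$, then the smaller estimated group has $(\kappa^*+o_p(1))T$ members, and $\ell(\wh\gamma)=\min(p_1,p_2)+o_p(1)$.
\end{itemize}
\end{theorem}

The condition $TW^2\to\infty$ says that an individual could be classified consistently if the parameters were known. For an example, let $W^2=\Delta_{12}^2=N^{-1/4}$. GFE classifies consistently for all $T\gg N^{1/4}$. GGFE does so for $N^{1/4}\ll T\ll N^{3/4}$, and it collapses for $N^{3/4}\ll T\ll N$. If $W^2=O(N^{-1/2})$, then GGFE collapses for every $T=o(N)$ with $TW^2\to\infty$.

\subsubsection{The General Case}

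\begin{assump}\label{as:loc}\textnormal{(Nearby covariances).} There is a matrix $\Sigma$ such that:
\begin{itemize}
\item[a.] The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and their empirical distribution converges to a law $\nu$.
\item[b.] $\max_g\op{\Sigma_g-\Sigma}=O(\sqrt{T/N})$.
\end{itemize}
\end{assump}

Part (a) allows, for example, stationary errors whose spectral density is bounded and bounded away from zero. Part (b) lets the covariances differ on the critical scale. The means are not restricted to this scale.

For $s\in(0,1)$, let $z_0(s)>0$ solve $\int\lambda^2/(\lambda^2+z_0)\,d\nu(\lambda)=s$. Define
\begin{equation}\label{phi}
w(s)=\frac2\pi\sqrt{z_0(s)},\qquad
\varphi(\kappa)=2\int_0^1\Big[\kappa-\sqrt{\kappa(\kappa-s)_+}\Big]w(s)\,ds ,
\end{equation}
and, for $K\ge0$,
\[
\beta_K=\max_{\kappa\ge K}\varphi(\kappa)-\varphi(\infty).
\]
Lemma \ref{lem:phi} shows that $\beta_K>0$ for every $\nu$ and $K$. If $\Sigma=\sigma^2I_T$, then $\varphi=\sigma^2\varphi_0$. The cost of the cheapest merger is
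\[
\mathcal C=\min_{g\ne g'}\ p_gp_{g'}\left(\Delta_{gg'}^2+\frac{B_{gg'}^2}{p_g+p_{g'}}\right).
\]

\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{as:err} and \ref{as:loc} hold, there are no covariates, $T/N\to0$ and $T^2/N\to\infty$. Fix $K\ge0$, and let $\wh\gamma$ minimize $\wh Q$ over groupings with all $N_h\ge KT$.
\begin{itemize}
\item[(i)] If $\liminf\mathcal CN/T>\beta_K$, then $\ell(\wh\gamma)\to_p0$.
\item[(ii)] If $\limsup\mathcal CN/T<\beta_K$, then $\ell(\wh\gamma)\ge\min_gp_g-o_p(1)$. Moreover, the distance from $\min_h\wh N_h/T$ to the set of maximizers of $\varphi$ on $[K,\infty)$ tends to zero in probability.
\end{itemize}
\end{theorem}

The choice $K=0$ gives the unconstrained estimator. For $K>1$ all sample covariances are eventually invertible almost surely, yet the transition remains. The spurious group then has $(K+o_p(1))T$ members.

\subsection{Long panels}

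When $T$ is at least of order $N$, the threshold need not vanish. For $\rho>0$ and $P\in(0,1)$, define
\[
H_\rho(P)=2P(1-P)\int_0^1\left[1-\sqrt{\Big(1-\frac{\rho s}P\Big)_+\Big(1-\frac{\rho s}{1-P}\Big)_+}\,\right]w(s)\,ds ,
\]
and set $H_\rho(0)=H_\rho(1)=0$.

\begin{theorem}\label{thm:long}
Suppose Assumption \ref{as:err} holds with $G=2$, there are no covariates, $p_1\to p$ and $\Delta_{12}\to\Delta>0$. Define $\Lambda$ in each of two cases.
\begin{itemize}
\item[(a)] If $T/N\to\rho\in(0,\infty)$ and $\Sigma_1=\Sigma_2=\Sigma$ satisfies Assumption \ref{as:loc}(a), let
\[
\Lambda=\sup_{P\ne p}\ \frac{H_\rho(P)-H_\rho(p)}{\max\{p(P-p),\,(1-p)(p-P)\}} .
\]
\item[(b)] If $T/N\to\infty$ and $\tau(\Sigma_g)\to\sigma_g^2$ for $g=1,2$, let
\[
\Lambda=2\max\left\{\frac{p\,\sigma_1^2}{1-p},\ \frac{(1-p)\sigma_2^2}{p}\right\}-\sigma_1^2-\sigma_2^2 .
\]
\end{itemize}
In either case, $\ell(\wh\gamma)\to_p0$ if $\Delta^2>\Lambda$. If $\Delta^2<\Lambda$, then $\mathbb P(\ell(\wh\gamma)\ge\delta)\to1$ for some $\delta>0$. In case (a), $\Lambda$ is finite, and it is positive whenever $\rho<\min(p,1-p)$.
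\end{theorem}

Thus a positive threshold appears at arbitrarily small $\rho$, even with equal shares. In case (b) with equal shares, the condition for consistency is
\[
\Delta^2>|\sigma_1^2-\sigma_2^2| .
\]
A difference in variances is enough to identify the groups when $T/N\to0$, but it works against GGFE in these long panels.

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line and do not depend on $N$, $T$, $\theta$ or $\gamma$. I write w.p.a.1 for ``with probability approaching one''. Throughout, $\eta^2=1/T+1/N$ and $U$ is the $N\times T$ matrix of errors.

\subsection{Preliminaries}

A \emph{coupling} means a jointly Gaussian, centered family of vectors with prescribed marginal covariances. The function $B$ is a metric, and $f(A,S)$ is the maximum of $\E X'Y/T$ over couplings of $A$ and $S$ (Bhatia, Jain and Lim, 2019). Explicit couplings give
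\begin{gather}
B^2(A+D,A)\le\tau(D),\qquad B(A+D,A+\wt D)\le B(D,\wt D),\label{b1}\\
B^2\Big(\frac1n\sum_{i=1}^nr_ir_i',\ \frac1n\sum_{i=1}^n\wt r_i\wt r_i'\Big)\le\frac1n\sum_{i=1}^n\nt{r_i-\wt r_i}^2,\label{b2}\\
B^2(A,S)\le\nt{A^{1/2}-S^{1/2}}^2\le\nt{A-S}^2/\lambda_{\min}(S).\label{b3}
\end{gather}
For the last inequality, expand both norms in the eigenvectors of $A$ and $S$ and use $(\sqrt a-\sqrt s)^2\le(a-s)^2/s$.

\begin{lemma}\label{lem:geo} Fix the weights $P_h$.
\begin{itemize}
\item[(a)] $\Phi(\mathbf A)$ is the maximum of $\E\nt{\sum_hP_hX_h}^2$ over couplings of $\mathbf A$. It equals $\tau(\Omega)$ for every barycenter $\Omega$.
\item[(b)] $\Phi(\mathbf A)\ge\sum_hP_h^2\tau(A_h)$. Also $V(\mathbf A)\ge\sum_{h<k}P_hP_kB^2(A_h,A_k)$, with equality if $G=2$.
\item[(c)] Replacing $\mathbf A$ by $\wt{\mathbf A}$ changes each of $V^{1/2}$ and $\Phi^{1/2}$ by at most $(\sum_hP_hB^2(A_h,\wt A_h))^{1/2}$.
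\item[(d)] $0\le\Phi(\mathbf A+\mathbf D)-\Phi(\mathbf A)-\Phi(\mathbf D)\le2\sum_{h,k}P_hP_kf(A_h,D_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{VPhi},
\begin{equation}\label{dual}
\Phi(\mathbf A)=\max_{\Omega\succeq0}\Big\{2\sum_hP_hf(A_h,\Omega)-\tau(\Omega)\Big\}.
\end{equation}
Given $\Omega$, couple each $X_h$ optimally with one $Y\sim N(0,\Omega)$, and put $\bar X=\sum_hP_hX_h$. The maximand equals $2\E\bar X'Y/T-\E\nt Y^2\le\E\nt{\bar X}^2$. For the reverse inequality, start from any coupling and take $Y=\bar X$. If $\Omega$ is optimal, then $t=1$ is optimal along the ray $t^2\Omega$. Hence $\sum_hP_hf(A_h,\Omega)=\tau(\Omega)$ and $\Phi=\tau(\Omega)$.

(b) The independent coupling gives the first bound. Expanding the square in (a) gives $\Phi\le\sum_{h,k}P_hP_kf(A_h,A_k)$, with equality if $G=2$. This is equivalent to the second bound.

(c) For $V$, use the triangle inequality for $B$ and Minkowski's inequality. For $\Phi$, start from an optimal $(X_h)$, couple each $\wt X_h$ optimally with $X_h$, and use the triangle inequality in $L^2$.

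(d) Adding independent optimal couplings of $\mathbf A$ and $\mathbf D$ gives the lower bound. For the upper bound, take an optimal coupling $(Z_h)$ of $\mathbf A+\mathbf D$. Sampling conditionally on $Z_h$, write $Z_h=X_h+Y_h$ with $X_h\sim N(0,A_h)$ and $Y_h\sim N(0,D_h)$. Then expand the square.
\end{proof}

I use three standard Gaussian bounds (Vershynin, 2018, Theorems 5.2.2, 4.4.5 and 4.6.1).
\begin{itemize}
\item[(G1)] Take at most $e^{CN}$ nonnegative functions $\psi$ of $U$, each $(NT)^{-1/2}$-Lipschitz in the Frobenius norm. By a union bound, w.p.a.1 all satisfy $|\psi-(\E\psi^2)^{1/2}|\le CT^{-1/2}$.
\item[(G2)] W.p.a.1, $\op U^2\le CNT\eta^2$. Then $\nt{\Pi U}^2/N\le C\eta^2$ for every orthogonal projection $\Pi$ of rank at most $G^2$.
\item[(G3)] For $n$ independent $N(0,\Sigma_g)$ vectors, $\op{\sum_i(u_iu_i'-\Sigma_g)}\le C(\sqrt{nT}+T)$ with probability at least $1-2e^{-T}$.
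\end{itemize}

Finally,
\begin{equation}\label{chi}
\chi(\gamma):=\sum_h\sum_{g<g'}q_{gh}q_{g'h}\ge c\,\ell(\gamma).
\end{equation}
To see this, let $s(g)$ maximize $q_{gh}$ over $h$, so that $q_{gs(g)}\ge1/(MG)$. If $s$ is not injective, then $\chi\ge(MG)^{-2}$. If it is, each $q_{g's(g)}$ with $g'\ne g$ appears in $\chi$ multiplied by $q_{gs(g)}$, and these shares sum to at least $\ell$.

\subsection{Proof of Theorem \ref{thm:cons} and Proposition \ref{prop:gfe}}

Condition on covariates satisfying Assumption \ref{as:cov}(b,c). For given $(\theta,\gamma)$, put $b=\theta^0-\theta$. Let $d_i$ be $x_ib+\alpha^0_{g_i^0}$ minus its mean over group $g_i$, so that $\nt{d_i}\le C(\norm b+\Delta_{\max})\le C$. Define
\[
D_h=\frac1{N_h}\sum_{g_i=h}d_id_i',\qquad \bar\Sigma_h=\sum_g\frac{q_{gh}}{P_h}\Sigma_g,\qquad S_h=\bar\Sigma_h+D_h .
\]

\emph{Step 1: the GFE criterion.} The centered residuals are $d_i+u_i-\bar u_{g_i}$, where $\bar u_h$ is the mean error in group $h$. Hence
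\[
\wh Q^{GFE}=\frac1N\sum_i\nt{u_i}^2+\sum_hP_h\tau(D_h)+\frac2{NT}\sum_iu_i'd_i-\frac1N\sum_i\nt{\bar u_{g_i}}^2 .
\]
The last sum is controlled by (G2). For each $\gamma$, the array $(d_i)$ lies in a fixed subspace of dimension at most $\dim\theta+1$. Apply (G1) to $(NT)^{-1/2}$ times the norm of the projection of $U$ on this subspace. It follows that w.p.a.1, for all $(\theta,\gamma)$,
\begin{equation}\label{step1}
\Big|\wh Q^{GFE}-\frac1N\sum_i\nt{u_i}^2-\sum_hP_h\tau(D_h)\Big|\le C\eta(\norm b+\Delta_{\max}+\eta).
\end{equation}

\emph{Step 2: the means.} I claim that
\begin{equation}\label{step2}
\sum_hP_h^2\tau(D_h)=\frac1{N^2}\sum_{i<j:\,g_i=g_j}\nt{d_i-d_j}^2\ge c\Big(\norm b^2+\sum_h\sum_{g<g'}q_{gh}q_{g'h}\Delta_{gg'}^2\Big).
\end{equation}
Let $t_{gh}=N^{-1}\sum\nt{(x_i-\bar x_{gh})b}^2$, where the sum is over cell $(g,h)$. Then $t_{gh}\le Mq_{gh}\norm b^2$ and $\sum t_{gh}\ge\norm b^2/M$. For $b\neq0$, pairs in the same cell contribute
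\[
\sum_{g,h}q_{gh}t_{gh}\ge\sum_{g,h}\frac{t_{gh}^2}{M\norm b^2}\ge c\norm b^2 .
\]
A pair from true groups $g\ne g'$ has $\nt{d_i-d_j}^2\ge\Delta_{gg'}^2/2-4M\norm b^2$. Adding a small multiple of this second bound to the first proves \eqref{step2}.

Now compare the GFE minimizer with the truth, using \eqref{chi}, \eqref{step1}, \eqref{step2} and $P_h\ge P_h^2$. This gives $\norm b^2+\Delta_{\min}^2\ell\le C\eta(\norm b+\Delta_{\max}+\eta)$, which proves Proposition \ref{prop:gfe}.

\emph{Step 3: sampling error in the covariances.} Let $T/N\to0$, and define $\psi(\theta,\gamma)\ge0$ by $\psi^2=\sum_hP_hB^2(\wh\Sigma_h,S_h)$. The matrix $\wt\Sigma_h=N_h^{-1}\sum_{g_i=h}(d_i+u_i)(d_i+u_i)'$ has mean $S_h$. By \eqref{b2} and \eqref{b3},
\[
\E B^2(\wh\Sigma_h,\wt\Sigma_h)\le\frac M{N_h},\qquad
\E B^2(\wt\Sigma_h,S_h)\le\frac{M}{TN_h^2}\sum_{g_i=h}\E\norm{d_i+u_i}^4\le\frac{CT}{N_h}.
\]
So $\E\psi^2\le CT/N$. By \eqref{b1} and \eqref{b2}, $\psi$ is $(NT)^{-1/2}$-Lipschitz in $U$ and $C$-Lipschitz in $\theta$. Apply (G1) over all $\gamma$ and a $T^{-1/2}$-net of $\Theta$. This gives $\sup\psi\le C\varepsilon$ w.p.a.1.

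By \eqref{b1} and convexity of $B^2(\cdot,\Sigma_1)$,
\[
V(\mathbf S)\le\sum_hP_hB^2(S_h,\Sigma_1)\le C(\norm b+W_{\max})^2 .
\]
Let $\xi=N^{-1}\sum_i(\nt{u_i}^2-\E\nt{u_i}^2)$, which does not depend on $(\theta,\gamma)$. Lemma \ref{lem:geo}(c), \eqref{decomp} and \eqref{step1} show that w.p.a.1, for all $(\theta,\gamma)$,
\begin{equation}\label{step3}
|\wh Q-\xi-\Phi(\mathbf S)|\le C\varepsilon(\norm b+W_{\max}+\varepsilon).
\end{equation}

\emph{Step 4: the population criterion.} Let $\Omega^0$ be the barycenter of the $\Sigma_g$ with weights $p_g$. Equation \eqref{fixed} and operator monotonicity of the square root give
\[
M^{-1/2}(\Omega^0)^{1/2}\preceq\Omega^0\preceq M^{1/2}(\Omega^0)^{1/2},
\]
so $\Omega^0$ has eigenvalues in $[1/M,M]$. The function $\sqrt x+x^2/(8M^3)$ is concave on $[0,M^2]$. Its trace is therefore concave on symmetric matrices with spectrum in that interval. Apply this to the matrices $(\Omega^0)^{1/2}\Sigma_g(\Omega^0)^{1/2}$ with weights $q_{gh}/P_h$:
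\[
P_hf(\bar\Sigma_h,\Omega^0)-\sum_gq_{gh}f(\Sigma_g,\Omega^0)\ge\frac c{P_h}\sum_{g<g'}q_{gh}q_{g'h}\nt{\Sigma_g-\Sigma_{g'}}^2 .
\]
Take $\Omega=\Omega^0$ in \eqref{dual} and use \eqref{b3} to obtain
\[
\Phi(\bar\Sigma_1,\dots,\bar\Sigma_G)\ge\tau(\Omega^0)+c\sum_h\sum_{g<g'}q_{gh}q_{g'h}B_{gg'}^2 .
\]
Lemma \ref{lem:geo}(b,d), \eqref{step2} and \eqref{chi} now give
\[
\Phi(\mathbf S)\ge\tau(\Omega^0)+c\big(\norm b^2+W_{\min}^2\ell(\gamma)\big).
\]
At the truth, $\Phi(\mathbf S)=\tau(\Omega^0)$. By \eqref{step3}, the GGFE estimator satisfies $\norm b^2+W_{\min}^2\ell\le C\varepsilon(\norm b+W_{\max}+\varepsilon)$ w.p.a.1. This proves Theorem \ref{thm:cons}. \qed

\subsection{Two lemmas on the criterion}

Suppose there are no covariates, so that $D_h$ is the covariance of $\alpha^0_{g_i^0}$ within group $h$. Define
\[
A_h=\frac1{N_h}\sum_{g_i=h}u_iu_i',\qquad m(\gamma)=\Phi(\mathbf D),\qquad v(\gamma)=\E V(\mathbf A).
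\]
Both $m$ and $v$ are nonrandom and bounded. Note that
\begin{equation}\label{PD}
P_h^2D_h=\sum_{g<g'}q_{gh}q_{g'h}(\alpha_g^0-\alpha_{g'}^0)(\alpha_g^0-\alpha_{g'}^0)' .
\end{equation}
Lemma \ref{lem:geo}(a,b) gives
\begin{equation}\label{mlow}
m(\gamma)\ge\sum_h\sum_{g<g'}q_{gh}q_{g'h}\Delta_{gg'}^2,
\end{equation}
with equality if at most one $D_h$ is nonzero. For $G=2$ the matrices \eqref{PD} are proportional, so
\begin{equation}\label{m2}
m(\gamma)=\Delta_{12}^2\big(\sqrt{q_{11}q_{21}}+\sqrt{q_{12}q_{22}}\big)^2 .
\end{equation}

The first lemma replaces the criterion by a nonrandom function. Its error shrinks with $m$ and $v$, which is what makes it usable on the scale $T/N$.

\begin{lemma}\label{lem:master}
Under Assumption \ref{as:err}, w.p.a.1, for all $\gamma$,
\[
\Big|\wh Q(\gamma)-\frac1N\sum_i\nt{u_i}^2-m(\gamma)+v(\gamma)\Big|\le C\eta\Big(\sqrt{m(\gamma)}+\sqrt{v(\gamma)}+\eta\Big).
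\]
\end{lemma}

\begin{proof}
Split $\wh\Sigma_h=\check A_h+\check D_h$ into its within-cell and between-cell parts. Then $\check A_h\preceq A_h$, and $\check D_h$ has rank at most $G$. By (G2), $P_h\op{\check A_h}\le CT\eta^2$. Therefore
\[
P_hP_kf(\check A_h,\check D_k)\le P_hP_k\op{\check A_h}^{1/2}\big(G\tau(\check D_k)/T\big)^{1/2}\le C\eta\,\Phi(\check{\mathbf D})^{1/2},
\]
where the last step uses Lemma \ref{lem:geo}(b). By Lemma \ref{lem:geo}(d),
\[
|\wh Q-\Phi(\check{\mathbf A})-\Phi(\check{\mathbf D})|\le C\eta\,\Phi(\check{\mathbf D})^{1/2}.
\]
The vectors defining $\check{\mathbf A}$ and $\check{\mathbf D}$ differ from those defining $\mathbf A$ and $\mathbf D$ by projections of $U$ of rank at most $G^2$. By (G2), \eqref{b2} and Lemma \ref{lem:geo}(c),
\[
|\Phi(\check{\mathbf D})^{1/2}-m^{1/2}|\le C\eta,\qquad|V(\check{\mathbf A})^{1/2}-V(\mathbf A)^{1/2}|\le C\eta .
\]
Also $\sum_hP_h\tau(\check A_h)=N^{-1}\sum_i\nt{u_i}^2+O(\eta^2)$ by (G2). Finally, $V(\mathbf A)^{1/2}$ is $(NT)^{-1/2}$-Lipschitz in $U$, so (G1) gives $|V(\mathbf A)^{1/2}-v^{1/2}|\le C\eta$ for all $\gamma$. Substituting these bounds proves the lemma.
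\end{proof}

\begin{lemma}\label{lem:rmt}
Let $\Sigma$ satisfy Assumption \ref{as:loc}(a). Let $A_1,A_2$ be the second moment matrices of independent $N(0,\Sigma)$ samples of sizes $n_1,n_2$, where $n_j/T\to\kappa_j\in(0,\infty)$. Then $\tau(\Sigma)\to\int_0^1w$, and
\begin{align*}
\E f(A_1,\Sigma)&\to\int_0^1\sqrt{(1-s/\kappa_1)_+}\;w(s)\,ds,\\
\E f(A_1,A_2)&\to\int_0^1\sqrt{(1-s/\kappa_1)_+(1-s/\kappa_2)_+}\;w(s)\,ds .
\end{align*}
\end{lemma}

\begin{proof}
For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$, put $s_\mu(z)=\int x/(x+z)\,d\mu(x)$ for $z>0$. Let $z_\mu$ be its inverse on $(0,1-\mu\{0\})$, extended by zero to the rest of $(0,1)$. Fubini's theorem gives
\begin{equation}\label{half}
\int\sqrt x\,d\mu(x)=\frac2\pi\int_0^\infty s_\mu(r^2)\,dr=\frac2\pi\int_0^1\sqrt{z_\mu(s)}\,ds .
\end{equation}
This is a case of Haagerup and M\"oller (2013, Lemma 10), with an atom at zero allowed. The limiting spectrum of $\Sigma^2$ has $z_\mu=z_0$, which proves the first claim.

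The theorem of Silverstein (1995) states the following. Let $S\succeq0$ be $T\times T$ with limiting spectral law $H$. Let $Z$ be an independent $n\times T$ standard normal matrix, with $n/T\to\kappa$. Then the spectral law of $S^{1/2}Z'ZS^{1/2}/n$ converges almost surely to a law $\mu$ whose Stieltjes transform $\mathfrak s$ satisfies
\[
\mathfrak s(\zeta)=\int\frac{dH(t)}{t\,(1-\kappa^{-1}-\kappa^{-1}\zeta\,\mathfrak s(\zeta))-\zeta}.
\]
Let $\zeta\to-z<0$ and write $s=s_\mu(z)$. Then $\mathfrak s(-z)=(1-s)/z$, and $s<\kappa$ because the matrix has rank at most $n$. The equation becomes $s=s_H\big(z/(1-s/\kappa)\big)$. Hence
\begin{equation}\label{zmult}
z_\mu(s)=(1-s/\kappa)_+\,z_H(s)
\end{equation}
for $s<1-\mu\{0\}$. The right side is nonnegative and nonincreasing, and it tends to zero at that endpoint. So \eqref{zmult} holds on all of $(0,1)$.

Apply \eqref{zmult} with $S=\Sigma^2$ to get the spectrum of $\Sigma^{1/2}A_1\Sigma^{1/2}$. Apply it again with $S=\Sigma^{1/2}A_1\Sigma^{1/2}$ to get the spectrum of $A_1A_2$. These spectra are bounded w.p.a.1, so \eqref{half} gives both limits in probability. The bound $2f(A,S)\le\tau(A)+\tau(S)$ gives uniform integrability.
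\end{proof}

For very long panels a direct bound suffices. Let $U_h$ collect the rows of $U$ in group $h$. Then $T\sqrt{N_hN_k}\,f(A_h,A_k)$ is the nuclear norm of $U_hU_k'$, which is at most $\sqrt N$ times its Frobenius norm. Taking expectations under Assumption \ref{as:err},
\begin{equation}\label{orth}
\E f(A_h,A_k)\le M\sqrt{N/T}\qquad(h\ne k).
\end{equation}

\subsection{Proof of Theorem \ref{thm:incons}}

Assumption \ref{as:cov}(b) follows from a chi-squared tail bound and $T\ge\rho_0N$. Part (c) follows from (G2) applied to $(e_{it})$. The constant $M$ may need to be enlarged.

With $b=\theta^0-\theta$, we have $y_i-x_i\theta=(1+b)\alpha^0_{g_i^0}+u_i+be_i$. Let $m$ and $v$ be computed at $b=0$, and put $J=1-v=\E\Phi(\mathbf A)$. By Lemma \ref{lem:geo}(b), $1/G\le J\le1$. For each $b$, Lemma \ref{lem:master} and homogeneity give
\begin{equation}\label{slope}
\wh Q(\theta,\gamma)=(1+b^2)J(\gamma)+(1+b)^2m(\gamma)+o_p(1)
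\end{equation}
uniformly in $\gamma$. This is also uniform in $\theta$, because $\wh Q^{1/2}$ is Lipschitz in $\theta$ with an $O_p(1)$ constant that does not depend on $\gamma$. The quadratic in \eqref{slope} has leading coefficient at least $1/G$, and its minimizer lies in $[-1,0]$. So
\begin{equation}\label{bias}
\wh\theta-\theta^0=\frac{m(\wh\gamma)}{J(\wh\gamma)+m(\wh\gamma)}+o_p(1).
\end{equation}

Let $\gamma'$ be a grouping with sizes as equal as possible. Apply Lemma \ref{lem:geo}(b), and then Lemma \ref{lem:rmt} or \eqref{orth} along subsequences. This gives
\[
\liminf v(\gamma')\ge v_0:=\Big(1-\frac1G\Big)\Big(1-\int_0^1(1-G\rho_0s)_+\,w(s)\,ds\Big)>0,
\]
where $w$ is the weight for $\Sigma=I_T$. Also $m(\gamma')\le N^{-1}\sum_i\nt{\alpha^0_{g_i^0}-\alpha_1^0}^2\le\bar p\,\overline\Delta^2$. Choose
\[
\bar p=\min\{v_0/8,\ v_0/(4\overline\Delta^2)\}.
\]
Comparing $(\wh\theta,\wh\gamma)$ with $(\theta^0,\gamma')$ in \eqref{slope} shows that $v(\wh\gamma)\ge v_0/2$ w.p.a.1.

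On the other hand, take $\Omega$ in \eqref{VPhi} to be the matrix of the largest group. This shows that $v(\gamma)\le2(1-\max_hP_h)$ for every $\gamma$. Thus w.p.a.1, $\max_h\wh P_h\le1-v_0/4$ and
\[
\ell(\wh\gamma)\ge p_1-\max_h\wh P_h\ge v_0/8 .
\]
By \eqref{mlow} and \eqref{chi}, $m(\wh\gamma)\ge c>0$ on this event. Equation \eqref{bias} completes the proof. \qed

\subsection{Proof of Theorems \ref{thm:simple} and \ref{thm:general}}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is continuous on $[0,\infty]$ and strictly decreasing on $[1,\infty]$. It satisfies $\varphi(0)=0$ and
\[
\varphi(\infty)=\iint\frac{\lambda\lambda'}{2(\lambda+\lambda')}\,d\nu(\lambda)\,d\nu(\lambda').
\]
Hence $\beta_K>0$ for all $K\geq0$. The function $\varphi_0$ has a unique maximizer, which lies in $(0,1)$.
\end{lemma}

\begin{proof}
The factor $2[\kappa-\sqrt{\kappa(\kappa-s)_+}]$ lies in $[0,2s]$. For $\kappa\ge s$ it equals $s+(\sqrt\kappa-\sqrt{\kappa-s})^2$, which decreases strictly to $s$. This gives continuity and monotonicity. By Fubini's theorem,
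\[
\varphi(\infty)=\int_0^1s\,w(s)\,ds=\frac1\pi\int_0^\infty\Big(\int\frac{\lambda^2}{\lambda^2+r^2}\,d\nu(\lambda)\Big)^2dr .
\]
Expanding the square and integrating in $r$ gives the stated value.

For $\kappa\le1$, the substitution $s=\kappa t$ in \eqref{phi0} yields
\[
\varphi_0(\kappa)=2\kappa-\frac{4\kappa^{3/2}}\pi\int_0^1\sqrt{\frac{(1-t)(1-\kappa t)}t}\,dt
=2\kappa-2\kappa^{3/2}+2\sum_{n\ge1}a_n\kappa^{n+3/2}.
\]
Here $a_1=1/8$ and $a_{n+1}/a_n=(n^2-\frac14)/((n+1)(n+2))>0$. So $\varphi_0'$ is strictly convex on $(0,1)$. Since $\varphi_0'(0+)=2$ and $\varphi_0'(1-)=2-20/(3\pi)<0$, it has exactly one zero there.
\end{proof}

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Define a Euclidean norm on symmetric matrices by
\[
\ns E^2=\frac1T\sum_{j,k}\frac{E_{jk}^2}{2(\lambda_j+\lambda_k)} .
\]
It is equivalent to $\nt\cdot$, with constants that depend only on $M$.

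\begin{lemma}\label{lem:lin}
If $\op{A-\Sigma}\le\delta$ and $\op{S-\Sigma}\le\delta$, then as $\delta\to0$, uniformly in $T$,
\[
B^2(A,S)=(1+O(\delta))\ns{A-S}^2 .
\]
\end{lemma}

\begin{proof}
Define $L$ by $I+L=A^{-1/2}(A^{1/2}SA^{1/2})^{1/2}A^{-1/2}$. Then $S=(I+L)A(I+L)$ and $B^2(A,S)=\tau(LAL)$. Since $(1-C\delta)A\preceq S\preceq(1+C\delta)A$, operator monotonicity gives $\op L\le C\delta$. Hence
\[
\nt{S-A-(L\Sigma+\Sigma L)}\le C\delta\nt L .
\]
Finally, $\ns{L\Sigma+\Sigma L}^2=\tau(L\Sigma L)$. This is at least $\nt L^2/M$ and equals $(1+O(\delta))\tau(LAL)$.
\end{proof}

Put $\wt B_{gg'}=\ns{\Sigma_g-\Sigma_{g'}}$. Under the hypotheses of Theorem \ref{thm:general}, Lemma \ref{lem:lin} gives $\wt B_{gg'}^2=B_{gg'}^2+o(T/N)=O(T/N)$. Define
\[
\omega(q)=\sum_h\frac1{P_h}\sum_{g<g'}q_{gh}q_{g'h}\wt B_{gg'}^2=\sum_h\min_S\sum_gq_{gh}\ns{\Sigma_g-S}^2 ,
\]
where an empty column contributes zero. This function of $q=(q_{gh})$ is concave, and it is Lipschitz with constant $O(T/N)$.

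\begin{lemma}\label{lem:v}
Under the hypotheses of Theorem \ref{thm:general}, uniformly in $\gamma$,
\[
v(\gamma)=v_N-\omega(q)+\frac TN\sum_h\big[\varphi(N_h/T)-\varphi(\infty)\big]+o(T/N),
\]
where $v_N=O(T/N)$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
Since $\varphi$ is continuous on $[0,\infty]$, it suffices to treat sequences of groupings with $N_h/T\to\kappa_h\in[0,\infty]$. Call $h$ \emph{large} if $\kappa_h=\infty$, and \emph{small} otherwise. The set $\mathcal L$ of large groups has total share $P_{\mathcal L}=1-O(T/N)$. Let $\bar A=\sum_{h\in\mathcal L}P_hA_h/P_{\mathcal L}$. By Lemma \ref{lem:geo}(b) and \eqref{VPhi},
\begin{equation}\label{sand}
\sum_{h<k}P_hP_kB^2(A_h,A_k)\le V(\mathbf A)\le\sum_hP_hB^2(A_h,\bar A).
\end{equation}
I show that the two bounds have the same expectation up to $o(T/N)$.

\emph{Large groups.} Apply (G3) in each cell. Outside an event of probability $Ce^{-T}$, $\max_{h\in\mathcal L}\op{A_h-\Sigma}$ is bounded by a nonrandom $o(1)$. The exceptional event contributes $o(T/N)$ to the expectations below, by the Cauchy--Schwarz inequality and $T^2/N\to\infty$. Off that event, Lemma \ref{lem:lin} shows that the terms involving only large groups, on either side of \eqref{sand}, sum to
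\[
(1+o(1))\sum_{h\in\mathcal L}P_h\ns{A_h-\bar A}^2 .
\]
For one $u\sim N(0,\Sigma_g)$, Lemma \ref{lem:phi} gives
\[
\E\ns{uu'-\Sigma_g}^2=\frac1T\sum_{j,k}\frac{(\Sigma_g)_{jj}(\Sigma_g)_{kk}+(\Sigma_g)_{jk}^2}{2(\lambda_j+\lambda_k)}=T\big(\varphi(\infty)+o(1)\big).
\]
Independence across individuals then yields
\[
\E\sum_{h\in\mathcal L}P_h\ns{A_h-\bar A}^2=\sum_{h\in\mathcal L}P_h\ns{\bar\Sigma_h-\E\bar A}^2+\frac TN\big[(|\mathcal L|-1)\varphi(\infty)+o(1)\big].
\]
Let $\bar\Sigma=\sum_gp_g\Sigma_g$. The small groups have vanishing share and $\wt B_{gg'}^2=O(T/N)$. So, up to $o(T/N)$, the sum on the right equals
\[
\sum_hP_h\ns{\bar\Sigma_h-\bar\Sigma}^2=\sum_gp_g\ns{\Sigma_g-\bar\Sigma}^2-\omega(q).
\]

\emph{Small groups.} For large $k$, $\E B^2(A_k,\Sigma)\to0$, and likewise $\E B^2(\bar A,\Sigma)\to0$. Pairs of small groups contribute $O(T^2/N^2)$. Therefore a small group $h$ contributes $P_h(\E B^2(A_h,\Sigma)+o(1))$ to the expectation of either bound. If $\kappa_h=0$, this is $o(T/N)$.

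If $\kappa_h>0$, write $u_i=\Sigma_{g_i^0}^{1/2}z_i$ and replace it by $\Sigma^{1/2}z_i$. By \eqref{b2} and \eqref{b3}, this changes $\E B^2(A_h,\Sigma)$ by $o(1)$. Lemma \ref{lem:rmt} then gives $\E B^2(A_h,\Sigma)\to\varphi(\kappa_h)/\kappa_h$. In both cases the contribution is $(\varphi(\kappa_h)+o(1))T/N$.

Adding the contributions proves the lemma, with
\[
v_N=\sum_gp_g\ns{\Sigma_g-\bar\Sigma}^2+(G-1)\varphi(\infty)T/N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
On the admissible groupings, define the nonrandom function
\[
\Psi(\gamma)=\frac NT\big[m(\gamma)+\omega(q)\big]-\sum_h\big[\varphi(N_h/T)-\varphi(\infty)\big].
\]
At the true grouping $\gamma^0$, $\Psi(\gamma^0)=o(1)$. Since $\eta^2=o(T/N)$, Lemmas \ref{lem:master} and \ref{lem:v} give a nonrandom $\delta_N\to0$ such that w.p.a.1, for all admissible $\gamma$,
\[
\Big|\frac NT\big[\wh Q(\gamma)-\wh Q(\gamma^0)\big]-\Psi(\gamma)\Big|\le\delta_N\Big(1+\frac NTm(\gamma)\Big).
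\]
As $\varphi$ is bounded and $\omega\ge0$, we have $m=O(T/N)$ both at $\wh\gamma$ and at a minimizer of $\Psi$. Hence $\Psi(\wh\gamma)\le\min\Psi+C\delta_N$ w.p.a.1.

It therefore suffices to prove the conclusions for an arbitrary nonrandom sequence with $\Psi(\gamma)\le\min\Psi+o(1)$. Such a sequence has $\Psi(\gamma)\le o(1)$ and $m(\gamma)=O(T/N)$. Passing to a subsequence, assume that $N_h/T\to\kappa_h\in[K,\infty]$. Let $j$ be the number of finite $\kappa_h$.

\emph{Part (i).} Choose $\beta'$ with $\beta_K<\beta'<\liminf\mathcal CN/T$, and put $\wt\Delta_{gg'}^2=\min\{\Delta_{gg'}^2,M^2\beta'T/N\}$. For large $N$, every pair satisfies
\[
\mathcal C_{gg'}:=p_gp_{g'}\Big(\wt\Delta_{gg'}^2+\frac{\wt B_{gg'}^2}{p_g+p_{g'}}\Big)\ge\beta'\frac TN .
\]
By \eqref{mlow},
\[
m+\omega\ge R(q):=\sum_h\sum_{g<g'}q_{gh}q_{g'h}\wt\Delta_{gg'}^2+\omega(q).
\]

I claim that $R(q)\ge j\beta'T/N$ whenever $q$ has row sums $p_g$ and $j$ empty columns. The function $R$ is concave in each row. Minimizing one row at a time over the remaining columns, we may assume that each true group lies in a single column. The true groups then form at most $G-j$ blocks. A block $I$ with share $p_I$ contributes
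\[
\sum_{g<g'\in I}p_gp_{g'}\Big(\wt\Delta_{gg'}^2+\frac{\wt B_{gg'}^2}{p_I}\Big)
\ge\sum_{g<g'\in I}\frac{p_g+p_{g'}}{p_I}\,\mathcal C_{gg'}\ge(|I|-1)\beta'\frac TN .
\]
Summing over blocks proves the claim.

For our sequence, $j$ columns have share $O(T/N)$. Moving their mass to another column changes $R$ by $O(T^2/N^2)$. Thus $\Psi(\gamma)\ge j(\beta'-\beta_K)-o(1)$, which forces $j=0$. Then all the terms $\varphi(N_h/T)-\varphi(\infty)$ vanish in the limit. Since $\wt\Delta_{gg'}^2+\wt B_{gg'}^2/P_h\ge\mathcal C_{gg'}$, we get $\Psi(\gamma)\ge\beta'\chi(\gamma)-o(1)$. By \eqref{chi}, $\ell(\gamma)\to0$.

\emph{Part (ii).} Let $\bar\kappa$ maximize $\varphi$ on $[K,\infty)$. Starting from $\gamma^0$, merge a pair of groups that attains $\mathcal C$. Give the freed label to $\lceil\bar\kappa T\rceil$ members of one of these two groups. The result is admissible and has only one mixed group, so \eqref{mlow} holds with equality. Its value of $\Psi$ is at most $\mathcal CN/T-\beta_K+o(1)$, which is negative and bounded away from zero. If $j=0$, then $\Psi(\gamma)\ge-o(1)$. Hence $j\ge1$. Every matching of labels pairs some true group with a group of vanishing share, so $\ell(\gamma)\ge\min_gp_g-o(1)$.

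It remains to show that each finite $\kappa_h$ maximizes $\varphi$ on $[K,\infty)$. Define $s(g)$ as in the proof of \eqref{chi}. Dissolve group $h$, sending its members from true group $g$ to group $s(g)$. Then refill it with $\lceil\bar\kappa T\rceil$ members of cell $(1,s(1))$. Call the new grouping $\gamma'$. It is admissible for large $N$.

The new group $h$ is unmixed, and each cell share outside it grows by a factor of at most $1+O(T/N)$. By Lemma \ref{lem:geo}(a,d), $m$ is a monotone, positively homogeneous function of the matrices \eqref{PD}. Thus $m(\gamma')\le(1+o(1))m(\gamma)$. Also $\omega$ changes by $O(T^2/N^2)$. Hence
\[
\Psi(\gamma')\le\Psi(\gamma)+\varphi(\kappa_h)-\varphi(\bar\kappa)+o(1),
\]
and near-minimality of $\gamma$ gives $\varphi(\kappa_h)=\varphi(\bar\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Pass to a subsequence on which $W^2N/T$ converges in $[0,\infty]$. If the limit is infinite, then $W/\varepsilon\to\infty$ and Theorem \ref{thm:cons} applies. If it is finite, then $T^2/N\ge cTW^2\to\infty$, and Assumption \ref{as:loc} holds with $\Sigma=\sigma_1^2I_T$. Apply Theorem \ref{thm:general} with $K=0$, $\mathcal C=p_1p_2W^2$ and $\varphi=\sigma^2\varphi_0$. When one of two estimated groups has vanishing share, $\ell=\min(p_1,p_2)+o(1)$.
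\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}

For $G=2$, $v=P_1P_2\,\E B^2(A_1,A_2)$. In case (a), Lemma \ref{lem:rmt} and the bound $v\le CP_1P_2$ give $v=H_\rho(P_1)+o(1)$ uniformly in $\gamma$. In case (b), \eqref{orth} gives $v=P_1P_2(\tau(\bar\Sigma_1)+\tau(\bar\Sigma_2))+o(1)$ uniformly.

By Lemma \ref{lem:master} and \eqref{m2}, $\wh Q$ converges uniformly in probability to a continuous function $Q(q)$. Every nonnegative $q$ with row sums $(p,1-p)$ is a limit of feasible cell shares. By compactness, it suffices to show that the two labelings of the truth are the only minimizers of $Q$ if $\Delta^2>\Lambda$, and that they are not minimizers if $\Delta^2<\Lambda$.

\emph{Case (a).} Up to a constant,
\[
Q(q)=\Delta^2\big(\sqrt{q_{11}q_{21}}+\sqrt{q_{12}q_{22}}\big)^2-H_\rho(P_1).
\]
For fixed $P_1=P$, the matrix $q$ ranges over a segment. The sum of square roots is concave, so it is minimized at an endpoint. At the two endpoints its square equals $r(P)$ and $r(1-P)$, where
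\[
r(P)=\max\{p(P-p),\,(1-p)(p-P)\}.
\]
Since $H_\rho(P)=H_\rho(1-P)$, we have $\min Q=\min_P\{\Delta^2r(P)-H_\rho(P)\}$. The truth has value $-H_\rho(p)$.

If $\Delta^2<\Lambda$, some $P$ gives a smaller value. If $\Delta^2>\Lambda$, then $P=p$ is the unique minimizer. A minimizing $q$ then has $P_1\in\{p,1-p\}$ and $q_{11}q_{21}=q_{12}q_{22}=0$, so it is a labeling of the truth.

The weight $w$ is decreasing and integrable. Hence $\int_0^1\mathbf 1\{\rho s<P\}(P-\rho s)^{-1/2}w(s)\,ds$ is locally bounded in $P>0$, and $H_\rho$ is locally Lipschitz on $(0,1)$. As $H_\rho$ is also bounded, $\Lambda<\infty$.

For $P\in[\rho,1-\rho]$, put $y=P(1-P)$ and $a(s)=\rho s(1-\rho s)$. Then
\[
H_\rho(P)=\int_0^1\Big[a(s)+\big(\sqrt y-\sqrt{y-a(s)}\big)^2\Big]w(s)\,ds,
\]
which is strictly decreasing in $y$. If $\rho<\min(p,1-p)$, it follows that $H_\rho(\rho)>H_\rho(p)$, so $\Lambda>0$.

\emph{Case (b).} Here
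\[
Q(q)=\sum_hP_h\sum_gq_{gh}\sigma_g^2+\Delta^2\big(\sqrt{q_{11}q_{21}}+\sqrt{q_{12}q_{22}}\big)^2 .
\]
Put $x=q_{12}/p$, $y=q_{21}/(1-p)$ and $a=p(1-p)(\sigma_1^2+\sigma_2^2+\Delta^2)$. Expanding, $Q(q)$ minus its value at the truth equals
\begin{multline*}
\big(a-2p^2\sigma_1^2\big)x(1-x)+\big(a-2(1-p)^2\sigma_2^2\big)y(1-y)\\
+a(x-y)^2+2\Delta^2p(1-p)\sqrt{x(1-x)y(1-y)} .
\end{multline*}
If $\Delta^2>\Lambda$, the first two coefficients are positive. The expression is then nonnegative and vanishes only at $(x,y)=(0,0)$ and $(1,1)$, the two labelings of the truth. If $\Delta^2<\Lambda$, one of these coefficients is negative, say the first. The expression is then negative for $y=0$ and small $x>0$. \qed

\end{document}
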